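\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Var}{Var}

\title{The Limits of Near-Linear Memory for\\ Euclidean Fair $k$-Center Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair $k$-center clustering is a basic tool for summarizing data without over-representing any group. Given points divided into $m$ groups, it asks for $k$ of them, with a prescribed maximum from each group, that cover all points within the smallest radius. In Euclidean space, a series of one-pass algorithms with memory near-linear in $k$ has lowered the approximation ratio to $3.828$, approaching the offline ratio $3$. We prove that such algorithms cannot reach $3$. Even with three groups, randomization and unlimited running time, every one-pass algorithm with a fixed ratio below $1+\sqrt5\approx3.236$ needs $k^{1+\Omega(1)}$ bits. We also determine the optimal ratio for composable summaries, which cover one-round distributed algorithms and the algorithm with ratio $3.828$. It is exactly $\sqrt{7+4\sqrt2}\approx3.558$: we give a parameterized one-pass algorithm with a near-linear composable summary that attains this ratio up to any $\epsilon>0$, and we show that any smaller ratio requires summaries of $k^{1+\Omega(1)}$ bits.
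\end{abstract}

\section{Introduction}

The $k$-center problem represents a dataset by $k$ of its points so that every point is close to a representative. It has a simple $2$-approximation in every metric space~\cite{gonzalez}. When the representatives are shown to users, one often wants to limit how many come from each demographic group. This requirement leads to the \emph{fair $k$-center} problem~\cite{kam}, which has a polynomial-time $3$-approximation~\cite{cllw,jones}.

The datasets that need a summary are usually too large to store. Much of the work on the problem therefore allows one pass over the data and memory proportional to the size of the answer. In the most recent step, Lin, Jia, Guo and Chen~\cite{source} used Euclidean geometry and fixed-parameter tractable (FPT) post-processing to obtain the ratio $1+2\sqrt2+\epsilon\approx3.828$. They store $O(k/\epsilon)$ points per group for each guess of the optimal radius. With access to the whole input, the same method gives $1+\sqrt2+\epsilon\approx2.414$.

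It is natural to ask whether better summaries of this size can close the gap between these two ratios, or at least bring the streaming ratio down to $3$. We show that they cannot. We also find the best ratio for algorithms that, like theirs, summarize each group separately.

\subsection{Related Work}

\paragraph{Offline Fair $k$-Center.}
Kleindessner et al.~\cite{kam} introduced the problem for data summarization. The ratio $3$ follows from the matroid center algorithm of Chen et al.~\cite{cllw}, and Jones et al.~\cite{jones} gave a faster algorithm. Improving on $3$ in general metrics is NP-hard; see Thejaswi~\cite{thejaswi}.

\paragraph{Streaming and Distributed Algorithms.}
For matroid constraints, Kale~\cite{kale} obtained the one-pass ratios $17+\epsilon$ in polynomial time and $7+\epsilon$ by enumeration. For fair $k$-center, the polynomial-time ratio was lowered to $7+\epsilon$~\cite{lgj} and then to $5+\epsilon$~\cite{guo}. In Euclidean space, Lin et al.~\cite{source} obtained $4.42$ in polynomial time and $3.828$ in FPT time. The ratio $3+\epsilon$ is known with two passes~\cite{kale,ckr}, or with memory exponential in the doubling dimension~\cite{cpp}. Chiplunkar et al.~\cite{ckr} gave a one-round distributed $(17+\epsilon)$-approximation with $O(mk)$ points per machine.

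\paragraph{Memory Lower Bounds.}
Kale~\cite{kale} showed that every constant ratio needs $\Omega(k^2)$ bits in one pass. His instances have $\Theta(k)$ groups, so his bound is consistent with $O(mk)$ memory at any ratio. In general metrics, memory linear in the input size is needed for one-pass ratios below $2$~\cite{guha}, and for distributed ratios below $4$ when the machines send input points~\cite{ckr}. None of these results excludes a Euclidean $3$-approximation that stores $O(mk)$ points.

Our lower bounds borrow several ideas. Hiding a point among many nearly orthogonal ones is due to Agarwal and Sharathkumar~\cite{as}. Kale~\cite{kale} uses the end of the stream to neutralize all clusters but one. Our random isometry plays the role of the random relabeling in~\cite{ckr}. The codes behind our instances have a large second generalized Hamming weight~\cite{wei} and are related to locally dense codes~\cite{dms}.

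\subsection{Our Contribution}

Let $n$ be the number of points, let $\alpha$ be the aspect ratio, and put
\[
\rho=\sqrt{7+4\sqrt2}=3.5576\ldots
\]
Our results are the following.
\begin{itemize}[leftmargin=1.2em]
\item Design a randomized parameterized algorithm with ratio $\rho+\epsilon$ that stores $O_\epsilon((m+\log n)k\log\alpha)$ points in any dimension (Thm.~\ref{thm:alg}). It works in one pass, and in one round on any number of machines. It improves the ratio $3.828$ of~\cite{source}.
\item Prove that every one-pass algorithm with a fixed ratio below $1+\sqrt5\approx3.236$ needs $k^{1+\Omega(1)}$ bits, even for three groups that arrive one after another (Thm.~\ref{thm:stream}). The bound is unconditional and allows any running time and any encoding of the memory.
\item Prove that composable summaries with a fixed ratio below $\rho$ need $k^{1+\Omega(1)}$ bits, even for three machines that each hold one group (Thm.~\ref{thm:comp}). Hence $\rho$ is the exact threshold for composable summaries of near-linear size.
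\end{itemize}
The hard instances have dimension $d=O(\log k)$ and satisfy $n,\alpha\le k^{O(1)}$. So both lower bounds exclude every memory bound of the form $k^{1+o(1)}\cdot g(m)\cdot\mathrm{poly}(d,\log n,\log\alpha)$, whatever the function $g$.

\section{Preliminary}

We write $[q]=\{1,\dots,q\}$ and use $\norm{\cdot}$ for the Euclidean norm. The symbol $\log$ and all entropies refer to base $2$.

\subsection{Problem Statement}

The input is a multiset $S=S_1\cup\dots\cup S_m$ of points in $\R^d$, each labeled with its group, and quotas $k_1,\dots,k_m$ with sum $k$. A set $C\subseteq S$ is \emph{fair} if $|C\cap S_l|\le k_l$ for all $l$. Its \emph{radius} is $\max_{s\in S}\min_{c\in C}\norm{s-c}$, and $r^*$ is the least radius of a fair set. An algorithm has \emph{ratio} $R$ if on every input, with probability at least $2/3$, it outputs the labeled points of a fair set of radius at most $Rr^*$.

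Algorithms know the quotas, an upper bound $n\ge3$ on $|S|$, and an interval $[d_{\min},d_{\max}]$ containing all nonzero distances. We set $\alpha=\max\{2,d_{\max}/d_{\min}\}$. We consider two models, with free shared random bits in both.
\begin{itemize}[leftmargin=1.6em]
\item[1)] \textbf{One pass.} The points arrive in arbitrary order, and the algorithm keeps $B$ bits between arrivals.
\item[2)] \textbf{Composable summaries} (cf.~\cite{immm}). The points are divided arbitrarily among machines. Each machine computes a $B$-bit summary of its own points, and the output is computed from the summaries. A streaming algorithm that summarizes each group separately, such as the parameterized algorithm of~\cite{source}, corresponds to one machine per group.
\end{itemize}

\subsection{$\lambda$-Independent Sets in Euclidean Space}

For a finite nonempty $F\subset\R^d$, let $\mu_F$ be its mean and let $\Var(F)=|F|^{-2}\sum_{\{f,f'\}\subseteq F}\norm{f-f'}^2$. For all $x,y\in\R^d$,
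\begin{align}
\avg_{f\in F}\norm{x-f}^2&=\norm{x-\mu_F}^2+\Var(F),\label{eq:var}\\
\avg_{f\in F}\norm{x-f}^2&=\norm{x-y}^2+2\ip{x-y}{y-\mu_F}+\avg_{f\in F}\norm{y-f}^2.\label{eq:shift}
\end{align}

\begin{definition}
A set of points is \emph{$\lambda$-independent} if all its pairwise distances exceed $\lambda$.
\end{definition}

The next lemma is Rankin's bound~\cite{rankin}, which is also the basis of~\cite{source}.

\begin{lemma}\label{lem:rankin}
Let $\delta>0$ and $r^*\le1$. If $\lambda^2\ge2+\delta$, then every $\lambda$-independent subset of $S$ has at most $(1+2/\delta)k$ points.
\end{lemma}
\begin{proof}
Suppose that $j\ge1$ of its points lie within distance $1$ of the same optimal center. By Eq.~\eqref{eq:var}, $1\ge(1-1/j)(2+\delta)/2$, so $j\le1+2/\delta$.
\end{proof}

\section{A Parameterized Streaming Algorithm with Ratio $3.558$}

A summary loses accuracy twice: it may discard an optimal center, and it may discard a point that has to be covered. In~\cite{source}, each loss costs $\sqrt2\,r^*$. We replace a discarded center by a small \emph{cloud} of stored points and output a random member of the cloud. We discard a point only if it is close to one stored point or moderately close to many. In the second case, either many independent random centers have a chance to cover it, or one cloud is provably near it.

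\begin{theorem}\label{thm:alg}
For every $\epsilon>0$, Euclidean fair $k$-center has a one-pass algorithm that stores $O_\epsilon((m+\log n)k\log\alpha)$ points and returns a fair set of radius at most $(\rho+\epsilon)r^*$ with probability at least $1-1/n$. The same guarantee holds when $s$ machines each compute such a summary of their own points. Post-processing takes time $(2smk)^{O_\epsilon(k)}\,d\log n\log\alpha$.
\end{theorem}

We describe the algorithm for one guess of $r^*$, scaled to be $1$. Fix $0<\delta\le1/200$ and set
\[
\kappa=1+\delta,\quad b=\lceil1/\delta\rceil,\quad J=\lceil\log(4/\delta)\rceil,\quad t=\lceil(8/\delta)\ln n\rceil,\quad \lambda_j=\sqrt{2\kappa(1-2^{-j})}.
\]
Then $\lambda_0=0$, $\;2+\delta\le\lambda_J^2\le2\kappa$, and $\lambda_j^2-\lambda_{j-1}^2/2=\kappa$ for $j\ge1$.

\subsection{The Streaming Stage}

Every arriving point $p$ is offered to both of the following structures.
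\begin{itemize}[leftmargin=1.6em]
\item[1)] \textbf{Candidates.} Each group has a complete $b$-ary tree of depth $J$ whose nodes hold sets of points, initially empty. Start at the root of the tree of $p$'s group. For $j=1,\dots,J$, move to a child that holds no point within distance $\lambda_j$ of $p$; if there is no such child, reject $p$. If $p$ reaches a leaf, it becomes a \emph{candidate} and is added to every node on its path.
\item[2)] \textbf{Anchors.} Reject $p$ if some anchor lies within distance $9/8$ of it, or if at least $t$ anchors lie within distance $\lambda_J$ of it. Otherwise, make $p$ an \emph{anchor}.
\end{itemize}
A node of depth $j\ge1$ always holds a $\lambda_j$-independent set, and the anchors of one machine are $(9/8)$-independent.

\begin{lemma}\label{lem:size}
If $r^*\le1$, each machine stores at most $b^J(1+2/\delta)k$ candidates per group and at most $t(1+2/\delta)k$ anchors.
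\end{lemma}
\begin{proof}
The leaves of a tree partition its candidates into $b^J$ sets that are $\lambda_J$-independent. Each anchor has fewer than $t$ earlier anchors within distance $\lambda_J$, so greedy coloring partitions the anchors into $t$ such sets. Now apply Lem.~\ref{lem:rankin}.
\end{proof}

\begin{definition}
A \emph{cloud} of group $l$ is a nonempty set of at most $b$ candidates of group $l$. A cloud $F$ \emph{serves} a point $y$ if
\[
\max_{f\in F}\norm{y-f}\le(1+\sqrt2)\kappa,\qquad \norm{y-\mu_F}\le2\kappa,\qquad \avg_{f\in F}\norm{y-f}^2\le5\kappa^2 .
\]
\end{definition}

\begin{lemma}\label{lem:cloud}
For every $p\in S_l$, some cloud of group $l$ serves all points within distance $1$ of $p$.
\end{lemma}
\begin{proof}
We first find a cloud $F$ with $\max_{f\in F}\norm{p-f}\le\sqrt2\kappa$ and $\norm{p-\mu_F}\le\kappa$. If $p$ is a candidate, take $F=\{p\}$. Otherwise $p$ was rejected at some step $j$, and each of the $b$ children of the current node held a point within distance $\lambda_j$ of $p$. Let $F$ consist of these $b$ points. They all belong to the current node, so their pairwise distances are at least $\lambda_{j-1}$. By Eq.~\eqref{eq:var},
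\[
\norm{p-\mu_F}^2\le\lambda_j^2-\Bigl(1-\frac1b\Bigr)\frac{\lambda_{j-1}^2}{2}\le\kappa+\kappa\delta=\kappa^2 .
\]
Now let $\norm{y-p}\le1$. The first two conditions for serving $y$ follow from the triangle inequality. For the third, Eq.~\eqref{eq:shift} gives $\avg_{f\in F}\norm{y-f}^2\le1+2\kappa+2\kappa^2\le5\kappa^2$.
\end{proof}

\subsection{The Post-streaming Stage}

Pool the candidates and anchors of all machines. A \emph{selection} is a family of clouds, at most $k_l$ of them from each group $l$, such that every anchor is served by a cloud of the family. The algorithm finds a selection by enumeration. It then draws one point uniformly from each selected cloud, independently, and outputs the set $C$ of drawn points. This set is fair.

If $r^*\le1$, a selection exists by Lem.~\ref{lem:cloud} applied to the optimal centers. The next lemma holds for every guess.

\begin{lemma}\label{lem:radius}
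For every selection, $C$ has radius at most $\rho\kappa^2$ with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
Fix $x\in S$. If $x$ is within distance $9/8$ of an anchor, possibly $x$ itself, then it is within $9/8+(1+\sqrt2)\kappa<\rho\kappa$ of every point of a cloud that serves this anchor.

Otherwise, the machine of $x$ has $t$ anchors within distance $\lambda_J\le\sqrt2\kappa$ of $x$. Assign to each of them a selected cloud that serves it. There are two cases.

(1) Some cloud $F$ is assigned to a set $Y$ of five of these anchors. Then $\Var(Y)>\frac{10}{25}(9/8)^2>\frac12$. Apply Eq.~\eqref{eq:var} to $Y$. For every $f\in F$, using $\kappa\le1.005$, we get
\[
\norm{x-f}\le\norm{x-\mu_Y}+\norm{\mu_Y-f}\le\sqrt{2\kappa^2-\tfrac12}+\sqrt{(1+\sqrt2)^2\kappa^2-\tfrac12}<3.555<\rho .
\]

(2) At least $t/4$ different clouds are assigned. If $F$ is assigned to the anchor $y$, then Eq.~\eqref{eq:shift} gives
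\[
\avg_{f\in F}\norm{x-f}^2\le2\kappa^2+2\cdot\sqrt2\kappa\cdot2\kappa+5\kappa^2=\rho^2\kappa^2 .
\]
By Markov's inequality, the point drawn from $F$ is farther than $\rho\kappa^2$ from $x$ with probability at most $\kappa^{-2}$. The draws are independent, so all are this far with probability at most $\kappa^{-t/2}\le e^{-\delta t/4}\le n^{-2}$.

A union bound over $x$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:alg}]
Run the streaming stage in parallel for the guesses $\kappa^id_{\min}/4$, $i=0,1,\dots$, up to the first that is at least $d_{\max}$. Abandon a guess when it exceeds a bound of Lem.~\ref{lem:size}. Use the smallest guess that no machine abandoned and that has a selection. Every guess of at least $r^*$ qualifies.

If $r^*>0$, the guess used is at most $\kappa r^*$, and Lem.~\ref{lem:radius} bounds the radius by $\rho\kappa^3r^*$. This is at most $(\rho+\epsilon)r^*$ for small $\delta$. If $r^*=0$, the first guess is used, and the bound is smaller than $d_{\min}$, so the radius is $0$. The memory bound follows from Lem.~\ref{lem:size}. Each guess has $P=O_\epsilon(smk)$ candidates, and hence at most $(P+1)^{bk}$ families of clouds to test against $O_\epsilon(sk\log n)$ anchors.
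\end{proof}

\section{A Lower Bound of $3.236$ for One-Pass Algorithms}\label{sec:stream}

\begin{theorem}\label{thm:stream}
For every $\epsilon>0$ there is $\gamma>0$ such that, for infinitely many $k$, every one-pass algorithm for Euclidean fair $k$-center with ratio $1+\sqrt5-\epsilon$ uses more than $k^{1+\gamma}$ bits. This holds for $m=3$ groups with positive quotas that arrive one after another, with $d=O(\log k)$ and $n,\alpha\le k^{O(1)}$.
\end{theorem}

The key idea is to draw a bipartite graph of polynomial degree in Euclidean space so that it looks locally like a tree with orthogonal edges of length $3$. An edge carries a \emph{client} and a \emph{facility} at its two trisection points. The end of the stream covers everything except the clients around one vertex. The optimum covers each of these by the facility on its own edge, but the algorithm has forgotten whether those facilities exist. Any other facility covers only a few of the clients, so to use other facilities the algorithm would have to remember which clients are present.

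Here and in Sec.~\ref{sec:comp}, we describe the instances with real coordinates of magnitude $k^{O(1)}$. Rounding them to multiples of $1/k$ changes distances by $o(1)$, which is absorbed by $\epsilon$. After rounding, $\alpha\le k^{O(1)}$ and a point takes $O(\log^2k)$ bits.

\subsection{The Auxiliary Graph}

The following two lemmas are proved in the appendix.

\begin{lemma}\label{lem:graph}
For every $0<\eta\le10^{-3}$ there is $\gamma_0>0$ with the following property. For every sufficiently large integer $w$, there are integers $N,K,M$ with
\[
w\le N\le2\log K,\qquad M\ge K^{\gamma_0},\qquad 400M^2\le K,
\]
and a bipartite graph with disjoint sides $Z,O\subseteq\{0,1\}^N$, such that:
\begin{itemize}[leftmargin=2em]
\item[(1)] $|Z|=KM$, $|O|\le K$, and each $z\in Z$ has a set $O_z$ of exactly $400M$ neighbors;
\item[(2)] the two ends of every edge differ in exactly $w$ coordinates;
\item[(3)] for any three distinct vertices, there are at least $(2-\eta)w$ coordinates in which they are not all equal;
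\item[(4)] for each $v\in Z$, at most $K$ edges have an end within Hamming distance $3w$ of $v$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:guess}
Let $X=(X_1,\dots,X_L)$ be uniform in $[q]^L$, and let $W$ be a $B$-bit function of $X$. Let $i$ be uniform in $[L]$, and let $\xi$ be a random variable with $(i,\xi)$ independent of $X$. Then any function of $(W,i,\xi)$ equals $X_i$ with probability at most $1/q+\sqrt{B/L}$.
\end{lemma}

We call the edges in Cond.~(4) \emph{near} $v$, and we call a vertex \emph{far} from $v$ if its Hamming distance from $v$ exceeds $3w$. For an edge $zo$ with $z\in Z$, let $u_{zo}=(o-z)/\sqrt w$, which is a unit vector. Conds.~(2) and~(3) give two facts about every $v\in Z$.
\begin{itemize}[leftmargin=2.8em]
\item[(F1)] $\ip{u_{vo}}{u_{vo'}}\le\eta$ for distinct $o,o'\in O_v$.
\item[(F2)] For an edge $zo$ with $z\ne v$, there are at least $(1-\eta)w$ coordinates in which both $z$ and $o$ differ from $v$, and exactly $w$ coordinates in which just one of them does.
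\end{itemize}

In this section, we place the vertex $s$ at $\varphi(s)=3s/\sqrt w$. The client and the facility of the edge $zo$ are
\[
x_{zo}=\varphi(z)+u_{zo},\qquad f_{zo}=\varphi(z)+2u_{zo}=\varphi(o)-u_{zo}.
\]

\begin{lemma}\label{lem:geometry}
For every $v\in Z$, there is a closed convex set $Q_v$ that contains all $x_{vo}$ with $o\in O_v$ and has the following properties.
\begin{itemize}[leftmargin=2em]
\item[(1)] If $s$ is far from $v$, then $\varphi(s)$ is at distance at least $\sqrt{12}$ from $Q_v$.
\item[(2)] If $p\in\{x_{zo},f_{zo}\}$ with $z\neq v$, then $p$ is at distance at least $\sqrt{5-7\eta}$ from $Q_v$ and at least $\sqrt{10-9\eta}$ from $\varphi(v)$.
\item[(3)] Such a point $p$ is within distance $1+\sqrt5$ of at most $200$ of the clients $x_{vo'}$, $o'\in O_v$.
\end{itemize}
\end{lemma}
\begin{proof}
By reflecting coordinates of the cube, we may assume that $v=0$. Write $\bar y=\sqrt w\,y$ for $y\in\R^N$, and let
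\[
Q_v=\Bigl\{y:\ 0\le\bar y_i\le1\text{ for all }i,\ \ \sum_i\bar y_i\le w\Bigr\}.
\]
This set contains $x_{vo}$, because $\bar x_{vo}=o$ has exactly $w$ ones.

For (1), the vector $\sqrt w\,\varphi(s)$ has more than $3w$ coordinates equal to $3$. Each contributes at least $4/w$ to the squared distance from $Q_v$.

For (2), Fact (F2) shows that $\bar p$ has at least $(1-\eta)w$ coordinates equal to $3$ and $w$ coordinates in $\{1,2\}$. Hence $\norm p^2\ge10-9\eta$. For $a\in[0,1]$, the quantity $(\bar p_i-a)^2+3a$ is always nonnegative, is at least $7$ when $\bar p_i=3$, and is at least $1$ when $\bar p_i\in\{1,2\}$. So every $y\in Q_v$ satisfies
\[
w\norm{p-y}^2\ge7(1-\eta)w+w-3\sum_i\bar y_i\ge(5-7\eta)w .
\]

For (3), let $u_1,\dots,u_j$ be the clients of $v$ within distance $1+\sqrt5$ of $p$. They are unit vectors. Since $(1+\sqrt5)^2<10.48$ and $\norm p^2\ge9.99$,
\[
\frac{\ip{p}{u_i}}{\norm p}\ge\frac{\norm p^2-9.48}{2\norm p}\ge0.08 .
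\]
Summing over $i$ and using (F1), we get $0.08j\le\norm{\sum_iu_i}\le\sqrt{j+\eta j^2}$. Thus $j\le1/(0.0064-\eta)<200$.
\end{proof}

\subsection{The Hard Stream}

Choose $\eta\le10^{-3}$ with $\sqrt{5-7\eta}>\sqrt5-\epsilon$. Partition $Z$ into $M$ \emph{blocks} of size $K$, and partition each $O_z$ into $M$ \emph{bins} of size $400$. Make the following independent uniform choices:
\begin{itemize}[leftmargin=1.2em]
\item for each $z\in Z$, a bit $\beta_z$ and a set $A_z\subseteq O_z$ with one element from each bin;
\item a vertex $v\in Z$, whose block we denote by $Z'$.
\end{itemize}
Let $\omega$ be a fixed point at distance at least $100$ from the cube $[0,3/\sqrt w]^N$. For $p\notin Q_v$, let $p^+$ be obtained by moving $p$ one unit directly away from its nearest point in $Q_v$. By convexity, this increases its distance from $Q_v$ by exactly $1$. The stream has three parts.
\begin{itemize}[leftmargin=1.6em]
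\item[1)] \textbf{Group 1, with quota $M$:} the facilities $f_{zo}$ for all $z\in Z$ with $\beta_z=1$ and all $o\in A_z$.
\item[2)] \textbf{Group 2, with quota $1$:} the point $\omega$, and the clients $x_{zo}$ for all $z\in Z'$ and $o\in A_z$.
\item[3)] \textbf{Group 3, with quota $4K$:} the points $x_{zo}^+$ and $f_{zo}^+$ for all edges $zo$ near $v$ with $z\ne v$, and the points $\varphi(s)$ for all $s\in O\cup Z'$ far from $v$.
\end{itemize}
Thus $k=4K+M+1$, and there are at most $k^2$ points. Group 3 is determined by $v$ alone and has at most $4K$ points. By Lem.~\ref{lem:geometry}, all of them are at distance at least $1+\sqrt{5-7\eta}$ from $Q_v$.

\begin{lemma}\label{lem:opt}
If $\beta_v=1$, then $r^*\le1$.
\end{lemma}
\begin{proof}
Select $\omega$, the $M$ facilities $f_{vo}$ with $o\in A_v$, and all of Group 3. The client $x_{vo}$ is covered by $f_{vo}$. Every remaining point $p$ lies on an edge $zo$ with $z\ne v$. If this edge is near $v$, then $p^+$ covers $p$. Otherwise both its ends are far from $v$. A facility is then covered by $\varphi(o)$, and a client by $\varphi(z)$.
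\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:stream}]
Consider a $B$-bit algorithm with ratio $1+\sqrt5-\epsilon$. Fix its random bits so that it succeeds with probability at least $2/3$ on the stream above. We define two objects from $v$ and the output.
\begin{itemize}[leftmargin=1.2em]
\item Let $\hat\beta=1$ if the output has a Group 1 center within distance $3$ of $\varphi(v)$, and $\hat\beta=0$ otherwise.
\item Let $D$ be the set of $o\in O_v$ for which the output has a Group 1 center within distance $1+\sqrt5$ of $x_{vo}$. If this set has more than $200M$ elements, let $D=\emptyset$ instead.
\end{itemize}

We claim that if the algorithm succeeds, then $\hat\beta=\beta_v$ or $A_v\subseteq D$. The facilities $f_{vo}$ are at distance $2$ from $\varphi(v)$, and by Lem.~\ref{lem:geometry}(2) all other facilities are at distance more than $3$. So $\beta_v=0$ implies $\hat\beta=0$, because centers must be input points. Now suppose that $\beta_v=1$ and $\hat\beta=0$. By Lem.~\ref{lem:opt}, the radius of the output is at most $1+\sqrt5-\epsilon$. Hence $\omega$ is a center, and it is the only one from Group 2. Group 3 is too far from $Q_v$, so every client $x_{vo}$ with $o\in A_v$ is covered by a facility $f_{zo'}$ with $z\neq v$. There are at most $M$ such centers, and Lem.~\ref{lem:geometry}(3) gives $A_v\subseteq D$. This proves the claim.

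First, we bound $\Pr[\hat\beta=\beta_v]$. Fix all the sets $A_z$. The memory after Group 1 is a function of $(\beta_z)_{z\in Z}$, and the rest of the stream is a function of $v$. By Lem.~\ref{lem:guess},
\[
\Pr[\hat\beta=\beta_v]\le\frac12+\sqrt{\frac{B}{KM}} .
\]

Then, we bound $\Pr[A_v\subseteq D]$. Fix all the bits $\beta_z$, the block $Z'$, and the sets $A_z$ with $z\notin Z'$. The memory $W$ after Group 2 is a function of the $K$ independent sets $A_z$ with $z\in Z'$, so $\sum_{z\in Z'}I(A_z;W)\le B$. The vertex $v$ is uniform in $Z'$ and independent of these sets, and $D=D(v,W)$ is a function of $v$ and $W$.

Let $\pi_z=\Pr[A_z\subseteq D(z,W)]$. By the inequality of arithmetic and geometric means, a set of at most $200M$ elements contains at most $200^M$ of the $400^M$ possible values of $A_z$. Conditioning on whether $A_z\subseteq D(z,W)$, we get
\[
H(A_z\mid W)\le1+\pi_zM\log200+(1-\pi_z)M\log400=H(A_z)+1-\pi_zM .
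\]
Hence $\pi_z\le(I(A_z;W)+1)/M$, and averaging over $z\in Z'$ gives $\Pr[A_v\subseteq D]\le B/(KM)+1/M$.

Combining the claim with the two bounds,
\[
\frac23\le\frac12+\sqrt{\frac B{KM}}+\frac B{KM}+\frac1M .
\]
For large $w$, this forces $B>KM/100\ge K^{1+\gamma_0}/100$. As $k\le6K$, the theorem follows with $\gamma=\gamma_0/2$.
\end{proof}

\section{A Matching Lower Bound for Composable Summaries}\label{sec:comp}

\begin{theorem}\label{thm:comp}
For every $\epsilon>0$ there is $\gamma>0$ such that, for infinitely many $k$, composable summaries for Euclidean fair $k$-center with ratio $\rho-\epsilon$ need more than $k^{1+\gamma}$ bits. This holds for $m=3$ groups with positive quotas, each held by its own machine, with $d=O_\epsilon(\log k)$ and $n,\alpha\le k^{O(1)}$.
\end{theorem}

Now the machine that holds the clients does not see the facilities. We can therefore arrange all the facilities to lean away from one particular client, without telling that machine which client it is.

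Let $\ell=1+\sqrt2$, so that $\rho^2=2\ell^2+1$. Choose $\eta\le10^{-3}$ with
\begin{equation}\label{eq:eta}
(\rho-\epsilon)(1+2\eta)<\sqrt{\rho^2-10\eta},
\end{equation}
and take the graph of Lem.~\ref{lem:graph}. Let $N'=\lceil4N/\eta^2\rceil$. Fix unit vectors $\tau_z\in\R^{N'}$ for $z\in Z$ with pairwise inner products at most $\eta$. Normalized random sign vectors have this property with positive probability, since by Hoeffding's inequality each of the fewer than $4^N$ pairs fails with probability at most $e^{-2N}$.

We work in $\R^d=\R^N\oplus\R^{N'}\oplus\R^2$. Let $e$ and $e'$ be orthogonal vectors of length $100$ in the last summand. In this section, the vertex $s$ and the facility of the edge $zo$ are placed at
\[
\psi(s)=\frac{\ell s}{\sqrt w},\qquad g_{zo}=\psi(o)+\frac{\tau_z-u_{zo}}{\sqrt2}.
\]
Note that $\norm{g_{zo}-\psi(o)}=1$ and $\psi(o)=\psi(z)+\ell u_{zo}$.

\begin{lemma}\label{lem:geometry2}
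Let $v\in Z$ and $x_v=\psi(v)+\ell\tau_v$.
\begin{itemize}[leftmargin=2em]
\item[(1)] For $o\in O_v$, the facility $g_{vo}$ is at distance $\ell$ from $x_v$, and at distance $1$ from $\psi(v)+\sqrt2\tau_v+u_{vo}$.
\item[(2)] For every edge $zo$ with $z\ne v$, we have $\norm{x_v-g_{zo}}^2\ge\rho^2-10\eta$.
\item[(3)] If $o$ is far from $v$, then $\norm{x_v-\psi(o)}\ge2\ell>\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
For (1), we have $g_{vo}=\psi(v)+(1+1/\sqrt2)u_{vo}+\tau_v/\sqrt2$. The two differences are $(1+1/\sqrt2)(u_{vo}-\tau_v)$ and $(u_{vo}-\tau_v)/\sqrt2$, and $\norm{u_{vo}-\tau_v}=\sqrt2$.

For (2), consider first the component of $x_v-g_{zo}$ in $\R^N$. By (F2), at least $(1-\eta)w$ of its coordinates have absolute value $\ell/\sqrt w$, and $w$ others have absolute value at least $1/\sqrt{2w}$. The component in $\R^{N'}$ is $\ell\tau_v-\tau_z/\sqrt2$. Hence
\[
\norm{x_v-g_{zo}}^2\ge(1-\eta)\ell^2+\tfrac12+\ell^2+\tfrac12-\sqrt2\ell\eta\ge\rho^2-10\eta .
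\]

For (3), the two components have squared norms at least $3\ell^2$ and $\ell^2$.
\end{proof}

We now build the instance. Choose $v\in Z$, $I\in[K]$ and $a\in O_v$ uniformly. Choose independent uniform bits $\beta_z$ for $z\in Z$, and independent uniform symbols $X_{io}\in[4]$ for $(i,o)\in[K]\times O_v$. Let $\sigma$ be the reflection in the hyperplane through the origin orthogonal to $u_{va}-\tau_v$. It exchanges $u_{va}$ and $\tau_v$ and fixes $e$ and $e'$. By (F1), and since $\ip{u_{vo}}{u_{va}}\ge0$, it moves each $u_{vo}$ with $o\ne a$ by at most $\sqrt2\eta$. Define the isometry
\[
\Psi(p)=\sigma(p-Ie)+\psi(v)+\sqrt2\tau_v .
\]
The instance has four \emph{layers}, indexed by $c\in[4]$ and translated by $ce'$.
\begin{itemize}[leftmargin=1.6em]
\item[1)] \textbf{Group 1, with quota $1600M$:} the facilities $g_{zo}+ce'$ for all $c$ and all edges $zo$ with $\beta_z=1$.
\item[2)] \textbf{Group 2, with quota $1$:} the clients $\Psi(ie+X_{io}e'+u_{vo})$ for all $(i,o)\in[K]\times O_v$.
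\item[3)] \textbf{Group 3, with quota $12K$:} for all $c$, the points $g_{zo}+ce'$ for the edges $zo$ near $v$ with $z\ne v$, the points $\psi(o)+ce'$ for $o\in O$ far from $v$, and the points $\Psi(ie+ce')$ for $i\ne I$.
\end{itemize}
Thus $k=12K+1600M+1$, and there are at most $k^2$ points. The client with index $(I,a)$ is $x^*=x_v+X_{Ia}e'$.

Finally, we apply to all points an independent random isometry $G(p)=Up+\theta$. Here $U$ is a uniformly random orthogonal matrix, and $\theta$ is independent and uniform in $[0,k^3]^d$. Below we describe points by their positions before $G$ is applied.

\begin{lemma}\label{lem:opt2}
If $\beta_v=1$, then $r^*\le1+2\eta$.
\end{lemma}
\begin{proof}
Select $x^*$, the $1600M$ facilities $g_{vo}+ce'$, and all of Group 3, which has at most $12K$ points. Group 3 covers the other facilities and the clients with $i\ne I$ within distance $1$. A client with index $(I,o)$ and $o\ne a$ is within $1+\sqrt2\eta$ of $g_{vo}+X_{Io}e'$ by Lem.~\ref{lem:geometry2}(1).
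\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:comp}]
Consider $B$-bit summaries with ratio $\rho-\epsilon$. Fix the random bits so that the algorithm succeeds with probability at least $2/3$ on this distribution. Let $\hat\beta=1$ if the output has a Group 1 center within distance $3$ of one of the four points $x_v+ce'$, and $\hat\beta=0$ otherwise. Let $\hat X$ be the least $c$ such that the output has a Group 2 center within distance $4$ of $x_v+ce'$, or $1$ if there is no such $c$.

Suppose that the algorithm succeeds. If $\beta_v=0$, then $\hat\beta=0$ by Lem.~\ref{lem:geometry2}(2). If $\beta_v=1$, then by Lem.~\ref{lem:opt2} and Eq.~\eqref{eq:eta}, some center is closer than $\sqrt{\rho^2-10\eta}$ to $x^*$. By Lem.~\ref{lem:geometry2}, this center is either a facility $g_{vo}+ce'$ or the only center of Group 2. In the first case $\hat\beta=1$, and in the second $\hat X=X_{Ia}$. Therefore
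\begin{equation}\label{eq:two}
\frac23\le\Pr[\hat\beta=\beta_v]+\frac12\Pr[\hat X=X_{Ia}\mid\beta_v=1].
\end{equation}

For the first term, fix $G$. The summary of Group 1 is a function of $(\beta_z)_{z\in Z}$, and the other two groups are determined by $(v,I,a,X)$, which is independent of these bits. By Lem.~\ref{lem:guess}, the term is at most $1/2+\sqrt{B/(KM)}$.

For the second term, let $G'=G\circ\Psi$, and condition on $(v,I,a)$. The linear part $U\sigma$ of $G'$ is again uniformly random. Its translation part is $\theta+U\Psi(0)$, where $\norm{\Psi(0)}=O(K)$. So the law of $G'$ is within total variation distance $O(\sqrt d\,K/k^3)=o(1)$ of the law of $G$. At a cost of $o(1)$ in probability, we may thus assume that $G'$ is independent of $(v,I,a,\beta,X)$, and that $G=G'\circ\Psi^{-1}$.

Now fix $G'$, $v$ and all the bits $\beta_z$. The second machine receives the points $G'(ie+X_{io}e'+u_{vo})$, so its summary is a function of $X$ alone. The inputs of the other two machines, and the map $G$, are functions of the uniform index $(I,a)$. By Lem.~\ref{lem:guess}, the conditional probability in Eq.~\eqref{eq:two} is at most $1/4+\sqrt{B/(400KM)}+o(1)$.

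Altogether,
\[
\frac23\le\frac58+2\sqrt{\frac B{KM}}+o(1).
\]
For large $w$, this forces $B>KM/10^4$. As $k=O(K)$, the theorem follows with $\gamma=\gamma_0/2$.
\end{proof}

\section{Conclusion}

We have shown that one pass with memory near-linear in $k$ cannot match the offline ratio $3$ for Euclidean fair $k$-center, however much time is allowed. For composable summaries of near-linear size, the optimal ratio is exactly $\sqrt{7+4\sqrt2}\approx3.558$. For unrestricted one-pass algorithms with near-linear memory, we have not determined the optimal ratio. It lies between $1+\sqrt5\approx3.236$ and $3.558$, and any improvement of the upper bound must let the summaries of different groups interact during the stream. We also leave open the case of two groups, and whether the ratio $3.558$ can be attained in polynomial time.

\begin{thebibliography}{99}\small
\bibitem{as} P.~K. Agarwal and R.~Sharathkumar. Streaming algorithms for extent problems in high dimensions. \emph{Algorithmica}, 72, 2015.
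\bibitem{cpp} M.~Ceccarello, A.~Pietracaprina, and G.~Pucci. Fast and accurate fair $k$-center clustering in doubling metrics. In \emph{WWW}, 2024.
\bibitem{cllw} D.~Z. Chen, J.~Li, H.~Liang, and H.~Wang. Matroid and knapsack center problems. \emph{Algorithmica}, 75, 2016.
\bibitem{ckr} A.~Chiplunkar, S.~Kale, and S.~Natarajan Ramamoorthy. How to solve fair $k$-center in massive data models. In \emph{ICML}, 2020.
\bibitem{dms} I.~Dumer, D.~Micciancio, and M.~Sudan. Hardness of approximating the minimum distance of a linear code. \emph{IEEE Trans. Inform. Theory}, 49, 2003.
\bibitem{gonzalez} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.}, 38, 1985.
\bibitem{guha} S.~Guha. Tight results for clustering and summarizing data streams. In \emph{ICDT}, 2009.
\bibitem{guo} L.~Guo, Z.~Lin, C.~Jia, and C.~Chen. Improved streaming algorithm for fair $k$-center clustering. In \emph{AAAI}, 2026.
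\bibitem{immm} P.~Indyk, S.~Mahabadi, M.~Mahdian, and V.~Mirrokni. Composable core-sets for diversity and coverage maximization. In \emph{PODS}, 2014.
\bibitem{jones} M.~Jones, H.~Nguyen, and T.~Nguyen. Fair $k$-centers via maximum matching. In \emph{ICML}, 2020.
\bibitem{kale} S.~Kale. Small space stream summary for matroid center. In \emph{APPROX/RANDOM}, 2019.
\bibitem{kam} M.~Kleindessner, P.~Awasthi, and J.~Morgenstern. Fair $k$-center clustering for data summarization. In \emph{ICML}, 2019.
\bibitem{lgj} Z.~Lin, L.~Guo, and C.~Jia. Streaming fair $k$-center clustering over massive dataset with performance guarantee. In \emph{PAKDD}, 2024.
\bibitem{source} Z.~Lin, C.~Jia, L.~Guo, and C.~Chen. Parameterized and streaming algorithms for Euclidean fair $k$-center clustering. arXiv:2609.06384, 2026.
\bibitem{rankin} R.~A. Rankin. The closest packing of spherical caps in $n$ dimensions. \emph{Proc. Glasgow Math. Assoc.}, 2, 1955.
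\bibitem{thejaswi} S.~Thejaswi. On the hardness of approximation of the fair $k$-center problem. arXiv:2602.16688, 2026.
\bibitem{wei} V.~K. Wei. Generalized Hamming weights for linear codes. \emph{IEEE Trans. Inform. Theory}, 37, 1991.
\end{thebibliography}

\appendix

\section{Proof of Lem.~\ref{lem:graph}}

Let $\Lambda=\lceil10^{4/\eta}\rceil$, $N=\Lambda w$ and $h=\lfloor\log\binom Nw\rfloor-3w$. Since $\binom Nw\ge\Lambda^w$, we have $2^h\ge(\Lambda/8)^w/2$. Let $\mathcal C\subseteq\mathbb F_2^N$ be the kernel of a uniformly random $h\times N$ matrix. Each nonzero word lies in $\mathcal C$ with probability $2^{-h}$. These events are pairwise independent, because two distinct nonzero words over $\mathbb F_2$ are linearly independent.

The expected number of codewords of weight $w$ is at least $8^w$. By Chebyshev's inequality, there are at least $8^w/2$ of them with probability $1-o(1)$.

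Call a pair of distinct nonzero words \emph{bad} if the union of their supports has size at most $j=\lfloor(2-\eta)w\rfloor$. As $j\ge w$, there are at most $\binom Nj4^j\le(4\mathrm e\Lambda)^{(2-\eta)w}$ bad pairs. The expected number of bad pairs inside $\mathcal C$ is therefore at most
\[
(4\mathrm e\Lambda)^{(2-\eta)w}\cdot4(8/\Lambda)^{2w}\le4\bigl((32\mathrm e)^2\Lambda^{-\eta}\bigr)^w=o(1),
\]
because $(32\mathrm e)^2<10^4\le\Lambda^\eta$. Fix a code $\mathcal C$ with at least $8^w/2$ words of weight $w$ and no bad pair. All vertices will be codewords. For three distinct codewords $s,s',s''$, the pair $(s+s',s+s'')$ is not bad, which gives Cond.~(3).

Let $K=2^{1-w}|\mathcal C|$ and $M=2^{w-2}$. Put each codeword into $O$ independently with probability $2^{-w}$. Then $|O|$ has mean $K/2$, and for each codeword the number of words of $O$ at distance exactly $w$ has mean at least $4^w/2$. By Chernoff bounds and a union bound over at most $2^{\Lambda w}$ codewords, we can fix $O$ so that $|O|\le K$ and all these numbers are at least $4^w/4\ge400M$. Let $Z$ consist of any $KM=|\mathcal C|/2$ codewords outside $O$. Join each $z\in Z$ to $400M$ words of $O$ at distance $w$ from it. This gives Conds.~(1) and~(2).

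Let $V$ be the size of a Hamming ball of radius $3w$. Then $V\le(\mathrm e\Lambda/3)^{3w}\le\Lambda^{3w}$ and $|\mathcal C|\ge2^{N-h}\ge2^N/V$. Using $\Lambda^{10}\le2^\Lambda$, we obtain
\[
K\ge2^N\Lambda^{-4w}\ge\max\{\Lambda^{6w},2^{N/2}\}.
\]
In particular, $K$ is a positive integer, being a power of two. At most $V$ vertices lie within distance $3w$ of a given vertex, and each has degree at most $V$. As $V^2\le\Lambda^{6w}\le K$, Cond.~(4) follows. The same display gives $N\le2\log K$ and $400M^2\le K$. Finally, $K\le2^{\Lambda w}$ implies $M\ge K^{\gamma_0}$ for $\gamma_0=1/(2\Lambda)$ and $w\ge4$.\qed

\section{Proof of Lem.~\ref{lem:guess}}

This is the standard argument for the \textsc{Index} problem. The coordinates of $X$ are independent, so $\sum_jI(X_j;W)\le H(W)\le B$. By Pinsker's inequality, the law of $(X_j,W)$ is within total variation distance $\sqrt{I(X_j;W)}$ of the product of its marginals. Under the product law, any function of $W$ equals $X_j$ with probability at most $1/q$. Hence, conditioned on $i=j$ and on $\xi$, the guess is correct with probability at most $1/q+\sqrt{I(X_j;W)}$. Averaging over $j$ and using the concavity of the square root gives the bound.\qed

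\end{document}
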